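# On the Completeness of Preciseness Checking in (Omega-)Regular Model Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transitive closure of a reflexive, length-preserving transducer $T$ can be guessed by sampling its powers, detecting a repeated increment in their automata, and extrapolating. Legay and Wolper gave a sufficient condition for such a guess to be precise. They approximated this condition by a finite-state test in which counters must stay close to each other. We show that a test of this kind is complete. On finite words it succeeds, for suitable parameters, whenever the extrapolated sequence is a subsequence of the powers of $T$, whatever the sampling points. Unless the powers stabilize, these points must then grow linearly or exponentially. On infinite words, completeness holds when the ratio of successive sampling points is bounded. For both kinds of words, and for any fixed linear step or exponential base, it is PSPACE-complete to decide whether a sequence given by a repeated increment is the sequence of samples. Among arbitrary sequences given by a repeated increment, no algorithm separates those satisfying the Legay–Wolper condition from the imprecise ones.

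## 1. Introduction

When the states of a system are encoded as words and its transitions as a finite-state transducer $T$, many verification problems reduce to computing the closure $T^*$. This closure need not be regular, so generic techniques often guess a candidate $U$ and then try to validate it. Safety, the inclusion $T^*\subseteq U$, follows from a simple fixpoint test. Preciseness, the inclusion $U\subseteq T^*$, is harder, since it asserts that a fixpoint is the least one.

In the approach of Boigelot, Legay and Wolper [BLW03, BLW04, LW08], one computes a few powers of $T$ and looks for an increment by which their automata grow. Repeating the increment gives an infinite sequence $U_0,U_1,\dots$, whose union is the candidate. The main theorem of [LW08] (Theorem 9.5) proves preciseness when a condition on counter automata shows that each $U_{n+1}$ is covered by compositions of two earlier members. Their implementation only explores runs on which the counters remain within a bound, chosen experimentally.

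This leaves open whether a correct guess is always recognized. Suppose that the sequence is *exact*, meaning that every $U_n$ is a power $T^{s_n}$. An algorithm can inspect only finitely many of these equalities, and the test might fail for two reasons. The ratios $s_{n+1}/s_n$ might be unbounded, so that no fixed number of compositions suffices. The counters might also drift apart along the word, so that no bound suffices.

We prove that on finite words neither obstacle arises. Our test uses $K$ compositions and a one-sided bound $M$ on the counters, and every exact sequence passes it for some $K$ and $M$ (Theorem 6.2). On infinite words the same holds if the ratios are bounded. We also explain why linear and exponential sampling were the strategies found useful in [LW08]: on finite words, if the powers of $T$ do not stabilize, no other growth rate can be exact (Theorems 5.1 and 5.2). For a fixed step or base, $M$ can be taken polynomial and exactness is PSPACE-complete (Theorem 6.4).

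Two ideas drive the proofs. The first is to move the endpoints of a shortest path in small steps. A pumping argument shows that each step barely changes where, along the word, the counter is incremented. The counters of all long subpaths are therefore synchronized. The second is to count synchronized intermediate words. A large ratio $s_{n+1}/s_n$ forces their number to jump, whereas pumping increases it by at most a constant factor.

The first idea also applies to sequences that are not exact but satisfy a decidable property that we call tameness. For those, our test succeeds whenever the Legay–Wolper condition holds (Theorem 6.1). Some such restriction is necessary (Theorem 6.5).

**Structure of the paper.** Section 2 describes extrapolated sequences. Section 3 introduces the counter automata and the test. Section 4 shows that counters synchronize, and Section 5 determines the possible growth of sampling sequences. The main results are in Section 6. Sections 7 and 8 discuss related work and open questions.

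## 2. Background

### 2.1 Relations and Chains

Words are either all finite or all infinite, and statements apply to both cases unless we say otherwise. Automata on infinite words are *weak* Büchi automata: each strongly connected component is entirely accepting or entirely nonaccepting. Language inclusion for nondeterministic automata is in PSPACE in both cases [MS72, SVW87].

Relations only relate words of equal length, and a pair of words over $\Sigma$ is read as a word over $\Sigma^2$. We write $RS$ for the relation "first $R$, then $S$". An *$R$-chain* of length $L$ is a sequence $z_0,\dots,z_L$ whose *links* $(z_i,z_{i+1})$ belong to $R$. It *spans* the pair $(z_0,z_L)$. Throughout, $T$ is a reflexive relation given by a transducer.

The sets definable in Presburger arithmetic are, effectively, the semilinear sets [GS66]. In particular, a definable function $\mathbb N\to\mathbb N$ is eventually affine on each residue class modulo some integer.

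### 2.2 Extrapolated Sequences

The following notion isolates the shape of the sequences built in [LW08].

**Definition 2.1.** A *ladder* consists of

- a complete deterministic automaton $P$, the *front*, whose transitions carry increments in $\{0,\dots,d\}$, where $d\ge1$;
- a complete deterministic automaton $Q$ without initial state, the *back*;
- a table $\mathrm{out}:P\times\{1,\dots,d\}\to Q$.

Its $n$th automaton $A_n$ has states $(P\times\{0,\dots,n\})\cup Q$ and starts in $(p_0,0)$, where $p_0$ is initial in $P$. A front transition $p\to p'$ with increment $\gamma$ leads from $(p,j)$ to $(p',j+\gamma)$ if $j+\gamma\le n$, and to $\mathrm{out}(p',j+\gamma-n)$ otherwise. Back transitions and accepting states are inherited. On infinite words we require $A_0$, and hence every $A_n$, to be weak.

We write $U_n=L(A_n)$ and $U=\bigcup_nU_n$. The ladder is *increasing* if $U_n\subseteq U_{n+1}$ for all $n$.

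The construction in [LW08, Section 8] starts from an automaton with a head, increments $I_0,\dots,I_{k-1}$ and a tail end, traversed in this order. To obtain a ladder, let the front consist of the head, $I_0$ and a copy of the tail end. Redirect each front transition into $I_j$ to the corresponding state of $I_0$, with increment $j$. The back consists of $I_1,\dots,I_{k-1}$ and the tail end, and $\mathrm{out}(p,j)$ is the copy of $p$ in $I_j$. Up to completion by rejecting sinks and duplication of the tail end, $A_n$ is the automaton $T^{e_n}$ of that paper.

**Example 2.2.** Let $T$ leave a word unchanged or move the only $1$ of a binary word one place to the right. The powers $T^{n+1}$ form a ladder whose front counts the positions between the old and new places of the $1$.

Next, let $T$ be the relation $0\le y-x\le1$ on binary numbers, least significant digit first. The powers $T^{2^n}$ form a ladder whose front computes $y-x$ and counts its digits.

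### 2.3 The Legay–Wolper Condition

From now on ladders are increasing, which can be checked by Lemma 3.1. When a ladder represents relations, we also assume that $U_0$ is a positive power of $T$. Thus $T\subseteq U_0\subseteq T^*$.

**Definition 2.3.** Let $k\ge2$ and $c\ge1$. A ladder is

- *exact* if $U_n=T^{s_n}$ for all $n$, for some integers $1\le s_0<s_1<\cdots$;
- *$k$-divisible* if $U_{n+1}\subseteq U_n^k$ for all $n$;
- *$c$-tame* if $U_n^2\subseteq U_{n+c}$ for all $n$, and *tame* if it is $c$-tame for some $c$.

The hypothesis of [LW08, Theorem 9.5] is equivalent to $2$-divisibility. One direction is Lemma 9.4 there. Conversely, a pair that their counter automaton accepts with value $i>0$ lies in $U_i\subseteq U_{i-1}^2$, and both links are then accepted with values below $i$. The variant in their Example 9.6 is $k$-divisibility.

## 3. Counter Automata

### 3.1 Levels and Profiles

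The *level* $f(w)$ of a word is the least $n$ with $w\in U_n$, or $\infty$ if there is none. Let $g_w(i)$ be the sum of the first $i$ increments in the run of the front on $w$. The *profile* of $w\in U$ is
$$f_w(i)=\min\{g_w(i),f(w)\}.$$
For words of equal length, put $\|f_v-f_w\|=\sup_i|f_v(i)-f_w(i)|$.

**Lemma 3.1.** *One can decide in polynomial time whether a ladder is increasing. If it is, one can build in polynomial time an automaton $C$, with increments in $\{0,\dots,d\}$, that accepts $U$ and has exactly one accepting run on each $w\in U$. The first $i$ increments of this run sum to $f_w(i)$, and all of them sum to $f(w)$. On infinite words, $C$ is weak and its increments vanish inside accepting components.*

*Proof.* Let $n\ge1$. The runs of $A_{n-1}$ and $A_n$ on $w$ coincide as long as $g_w<n$. If this always holds, the two automata agree on $w$.

Otherwise, consider the first transition after which $g_w\ge n$. Say it enters $p'$, has increment $\gamma$, and is taken when $g_w=n-r$, with $1\le r\le\gamma$. Then $A_{n-1}$ enters $\mathrm{out}(p',\gamma-r+1)$. The automaton $A_n$ continues as $A_0$ would from $(p',0)$ if $r=\gamma$, and from $\mathrm{out}(p',\gamma-r)$ otherwise. Neither continuation depends on $n$.

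Let $C'$ follow the front, with its increments, in nonaccepting states. At some transition it chooses $r\in\{1,\dots,\gamma\}$ and takes the increment $r$ instead of $\gamma$. It then runs both continuations with increment $0$, accepting when the first rejects and the second accepts. So $C'$ has one accepting run of total $n$ on each word of $U_n\setminus U_{n-1}$, and none on other words.

With the roles of the two continuations exchanged, the automaton is empty exactly when the ladder is increasing. In that case the sets $U_0$ and $U_n\setminus U_{n-1}$ partition $U$. Take for $C$ the disjoint union of $C'$ and $A_0$, the latter with zero increments. ∎

We let $N$ denote the number of states of $C$.

### 3.2 Operations on Cycles

We will run several copies of $C$ at once, on different pairs taken from one tuple of words. Inserting a cycle into an accepting run of this product gives a new tuple. By uniqueness of accepting runs, the levels of its pairs change by exactly the increments of the cycle.

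The next lemma collects standard facts about such products. The decomposition in (a) is familiar from work on Parikh images, for example [KT10].

**Lemma 3.2.** *Consider an automaton with $S$ states whose transitions carry integer vectors, with entries of absolute value at most $d$. On infinite words, assume that the vectors vanish inside accepting components. Let $\mathcal V$ be the set of total weights of accepting runs.*

*(a) The set $\mathcal V$ is effectively a finite union of sets $v+\mathbb N\Pi$, with entries of absolute value at most $S^2d$ in $v$ and at most $Sd$ in $\Pi$. In fixed dimension, with $d$ in unary, testing whether some member of $\mathcal V$ satisfies given upper bounds is in NP.*

*(b) In dimension one, suppose that an accepting run has total at most $h$ and meets no simple cycle of negative weight. Then its prefixes have weights in $[-Sd,h+Sd]$, and its factors have weights at most $h+2Sd$.*

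*(c) In dimension three, suppose that $u_3$ is bounded above on $\{u\in\mathcal V: u_1\le\alpha_1,\ u_2\le\alpha_2\}$. Then $u_3\le5(Sd)^2(S^2d+\alpha)$ on this set, where $\alpha=\max(|\alpha_1|,|\alpha_2|)$.*

*Proof.* On infinite words, the totals are the weights of the finite paths from an initial state to an accepting state lying on a cycle. It therefore suffices to treat finite paths.

(a) Mark the first visit of the path to each state. Remove simple cycles between consecutive marks and after the last mark. This leaves a path of length at most $S^2$ that visits the same states. Let $v$ be its weight and $\Pi$ the set of weights of the simple cycles it meets. The original weight lies in $v+\mathbb N\Pi$, and this set is contained in $\mathcal V$.

In fixed dimension, $\Pi$ has polynomial size. One can thus guess the short path and the cycles, and solve an integer program.

(b) Removing simple cycles from a factor does not increase its weight and leaves fewer than $S$ transitions. So every factor has weight at least $-Sd$. The upper bounds follow by subtracting the complementary factors from the total.

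(c) Let $u\in v+\mathbb N\Pi$ satisfy the constraints. Maximize $\sum_{p\in\Pi}\xi_pp_3$ over nonnegative reals $\xi_p,\sigma_1,\sigma_2$, subject to
$$\sum_{p\in\Pi}\xi_pp_i+\sigma_i=\alpha_i-v_i\qquad(i=1,2).$$
This program is feasible. If it were unbounded, it would have an integer ray with positive objective. Adding multiples of this ray to $u$ would contradict the hypothesis.

The optimum is therefore attained at a basic solution. It has at most two nonzero variables, each at most $2Sd(S^2d+\alpha)$ by Cramer's rule. Hence $u_3\le S^2d+4(Sd)^2(S^2d+\alpha)$. ∎

A ladder is $c$-tame exactly when
$$f(x,y)\le\max\{f(x,z),f(z,y)\}+c\tag{1}$$
for all $x,z,y$. Tameness is therefore decidable, and a constant $c$ is computable when it exists. One checks that $U$ is transitive, and applies (a) and Presburger arithmetic to three copies of $C$.

### 3.3 A Finite-State Test

**Definition 3.3.** For $v,w\in U$ of equal length, write $v\prec_Mw$ if $f(v)<f(w)$ and
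$$f_v(j)-f_v(i)\le f_w(j)-f_w(i)+M\qquad\text{for all }i\le j.$$
A ladder passes the test $\mathrm{Sync}(K,M)$ if every $w\in U\setminus U_0$ is spanned by a chain of $K$ links $v$, each satisfying $v\prec_Mw$.

This is a one-sided version of the synchronization in [LW08]. Two observations will be used repeatedly.

- If $f(v)<f(w)$ and $\|f_v-f_w\|\le M$, then $v\prec_{2M}w$.
- If $v\in U_0$ and $w\in U\setminus U_0$, then $v\prec_0w$. In particular, shorter chains can be padded with identity links.

**Proposition 3.4.** *The relation $\prec_M$ is accepted by an automaton with $(M+1)(M+2)N^2$ states. The test $\mathrm{Sync}(K,M)$ is decidable, in space polynomial in $M$ and the size of the ladder when $K$ is fixed. If it succeeds, the ladder satisfies $U_{n+1}\subseteq U_n^K$ for all $n$, and $U\subseteq T^*$. If moreover $U$ is transitive, then $U=T^*$.*

*Proof.* Run $C$ on $v$ and on $w$. Put $\Delta=f_v-f_w$ and $m(j)=\min_{i\le j}\Delta(i)$. Store $\Delta(j)-m(j)$, and block if it exceeds $M$. Also store $\max\{m(j),-M-1\}$. Then $\Delta(j)<0$ exactly when the two stored numbers have a negative sum. Accept when this holds and both copies accept. On infinite words the stored numbers are constant inside accepting components, so the automaton is weak and correct.

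Taking $K$ copies and projecting away the intermediate words reduces the test to a language inclusion. Success gives $U_{n+1}\subseteq U_n^K$, and hence $U_n\subseteq T^*$ by induction. A transitive $U$ contains $T^*$ because it contains the reflexive relation $T$. ∎

## 4. Synchronizing the Counters

### 4.1 Single Steps

The case needed for linear sampling rests on the classical absence of negative cycles. In this subsection the ladder is over any alphabet, and $R$ is a reflexive relation on its words, accepted by an automaton with $N_R$ states.

**Lemma 4.1.** *Suppose that, for some $c$, we have $R(U_n)\subseteq U_{n+c}$ for all $n$. If $(v,w)\in R$ and $f(v)<f(w)$, then $v\prec_Mw$ for $M=2N_RN^2d$.*

*Proof.* Take the product of the automaton for $R$ with two copies of $C$. Weight it by the increment on $v$ minus the increment on $w$. Every accepting run has total at least $-c$, so none meets a negative cycle. Apply Lemma 3.2(b) with $h=0$. ∎

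**Proposition 4.2.** *Under the hypothesis of Lemma 4.1, one can decide in polynomial space whether $U_{n+1}\subseteq R(U_n)$ for all $n$. Without that hypothesis, one can decide in polynomial space whether $U_{n+1}=R(U_n)$ for all $n$.*

*Proof.* By the lemma, the inclusions hold exactly when every $w\in U\setminus U_0$ has an $R$-predecessor $v\prec_Mw$. This is an inclusion between automata of polynomial size.

For the equalities, first check that $R(U_n)\subseteq U_{n+1}$ for all $n$. This means that $R(U)\subseteq U$ and that the product above has no accepting run of total at most $-2$. The latter is tested by Lemma 3.2(a). ∎

### 4.2 Tame Sequences

For compositions, inequality (1) involves a maximum of two counters, so it does not exclude negative cycles for either counter separately. It does so when one link has a much lower level than the spanned pair. Assume in this subsection that the ladder is $c$-tame, and put
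$$B(h)=(h+c+1)N^3d+c+1\qquad(h\ge0).$$

**Lemma 4.3.** *Let $w$ be spanned by two links $u,v\in U$, in either order. If $f(u)\le f(w)-B(h)$ and $f(v)\le f(w)+h$, then $\|f_v-f_w\|\le h+N^3d$.*

*Proof.* Run three copies of $C$ on $u,v,w$. Give the product two weights: the increment on $u$ minus that on $w$, and the increment on $v$ minus that on $w$.

Suppose that the run meets a simple cycle whose second weight is negative. Its first weight is at most $N^3d$. Inserting the cycle $h+c+1$ times makes both totals at most $-c-1$, contradicting (1). Lemma 3.2(b) now applies to the second weight. ∎

The required gap $B(h)$ depends on $h$ and on the automaton. Divisibility removes both dependencies. For the rest of this subsection, assume that the ladder is also $k$-divisible. Let $r\ge1$ be least with $2^r\ge kcr+1$, and put
$$H=cr,\qquad G=H+c+1.$$
These constants depend only on $c$ and $k$.

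**Lemma 4.4.** *Let $(x,z)\in U_j$ and $1\le t\le j$. There is a $U_{j-t}$-chain $x=x_0,\dots,x_{k^t}=z$ such that $f(x,x_i)\le j+H$ and $f(x_i,z)\le j+H$ for all $i$.*

*Proof.* Consider a chain with at most $k$ links from each of $U_m,U_{m-1},\dots,U_0$, in this order or in the reverse order. We show by induction on $m$ that it spans a pair in $U_{m+H}$.

The links of index at most $m-H$, if any, are consecutive and together span a pair in $U_m$. There are at most $kH$ other links. We obtain a $U_m$-chain of length at most $kH+1\le2^r$. Applying tameness $r$ times puts its span in $U_{m+H}$.

Now subdivide $(x,z)$ into $k$ links of $U_{j-1}$, each of these into $k$ links of $U_{j-2}$, and so on for $t$ rounds. Both $(x,x_i)$ and $(x_i,z)$ are spanned by chains of the form just considered, with $m=j$. ∎

Put $\mu(h)=20N^6d^2(4N^6d+G+h)$.

**Lemma 4.5.** *Let $w$ be spanned by two links $u,v\in U$, in either order. If $f(u)\le f(w)-G$ and $f(v)\le f(w)+h$, then $\|f_v-f_w\|\le\mu(h)$.*

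*Proof.* By symmetry, let $u=(x,z)$, $v=(z,y)$ and $w=(x,y)$. We first find some bound that is independent of the three words. Put $n=f(w)$ and $t=B(h+2c)$. If $n<G+t$, both profiles are bounded by $G+t+h$.

Otherwise, apply Lemma 4.4 to $u$ with $j=n-G$. It gives words $x_i$ such that $f(x,x_i)$ and $f(x_i,z)$ are at most $n-c-1$. Inequality (1), applied to $(x,x_i,y)$ and to $(x_i,z,y)$, yields
$$n-c\le f(x_i,y)\le n+h+c.$$
Consequently,
$$f(x_i,x_{i+1})\le f(x_i,y)-t,\qquad f(x_{i+1},y)\le f(x_i,y)+h+2c.$$
By Lemma 4.3, the profiles of $(x_i,y)$ and $(x_{i+1},y)$ differ by at most $h+2c+N^3d$. Summing gives $\|f_v-f_w\|\le k^t(h+2c+N^3d)$.

To improve this bound, extend the product used in Lemma 4.3 by one bit, with which it guesses a position $i$. Add a third weight whose total is $f_v(i)-f_w(i)$. We have just shown that this total is bounded when the first two totals are at most $-G$ and $h$. Lemma 3.2(c), with $S=2N^3$, bounds it by $\mu(h)$. The same argument applies to its opposite. ∎

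**Proposition 4.6.** *Let $z_0,\dots,z_L$ be a shortest $U_m$-chain spanning $w$, and let $h\ge c\lceil\log_2L\rceil$. If $j-i>k^G$, then $\|f_{(z_i,z_j)}-f_w\|\le L\mu(h)$.*

*Proof.* By tameness, every subchain spans a pair of level at most $m+h$. Subchains are themselves shortest, and $U_{m+G}\subseteq U_m^{k^G}$. So a subchain longer than $k^G$ spans a pair of level greater than $m+G$.

Shrink the interval $[0,L]$ to $[i,j]$, removing one end link at a time. The removed link has level at most $m$. The pairs spanned before and after its removal have levels in $(m+G,m+h]$. Lemma 4.5 therefore applies at each of the at most $L$ steps. ∎

## 5. The Possible Sampling Sequences

In this section the ladder is exact, with $U_n=T^{s_n}$, and the powers of $T$ do not stabilize. Then $U=T^*$, every level is attained, and $T^p\subseteq T^q$ holds only if $p\le q$.

It follows that $s_{p_1}+\dots+s_{p_k}>s_r$ exactly when some chain, with links of levels at most $p_1,\dots,p_k$, spans a pair of level greater than $r$. Lemma 3.2(a), applied to $k+1$ copies of $C$, gives for each fixed $k$:
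$$\text{the relation }\ s_{p_1}+\dots+s_{p_k}>s_r\ \text{ is Presburger definable.}\tag{2}$$

**Theorem 5.1.** *For an exact ladder of a transducer whose powers do not stabilize, either $s_{n+1}-s_n$ is bounded, or there is $c$ such that $s_{n+c}\ge2s_n$ for all $n$.*

*Proof.* By (2), the functions
$$\tau(n)=\min\{r:s_r\ge2s_n\},\qquad\kappa(n)=\min\{q:s_n+s_q>s_{n+1}\}$$
are definable. It suffices to show that $\kappa(n)$ or $\tau(n)-n$ is bounded. Suppose that neither is.

On some residue class, $\tau$ eventually has slope greater than $1$. Since $\tau$ is nondecreasing, there is $\rho>1$ such that $s_{\lceil\rho n\rceil}<2s_n$ for all large $n$. Iterating this inequality shows that $s_n$ is polynomially bounded. It also shows that for every $\theta\in(0,1)$ there is $\eta>0$ such that $s_{\lfloor\theta n\rfloor}\ge\eta s_n$ for all large $n$.

On some residue class we eventually have $\kappa(n)>\theta n$, for some such $\theta$. For all large $n$ in this class,
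$$s_{n+1}\ge s_n+s_{\lfloor\theta n\rfloor}\ge(1+\eta)s_n.$$
Thus $s_n$ grows exponentially, a contradiction. ∎

The second alternative still allows occasional very large ratios. On finite words these can be excluded.

**Theorem 5.2.** *For an exact ladder of a finite-word transducer whose powers do not stabilize, the ratio $s_{n+1}/s_n$ is bounded.*

*Proof.* By Theorem 5.1 we may assume that $s_{n+c}\ge2s_n$ for all $n$. The ladder is then $c$-tame, so Lemma 4.3 is available. Put $W=B(c)+2c$ and $\beta=c+N^3d$.

*Step 1: some levels have bounded ratios.* Levels are unbounded, so some accepting run of $C$ contains a cycle of positive weight. Repeating it gives pairs of length $O(n)$ in $T^*\setminus T^{s_n}$. A shortest chain repeats no word, so $s_n\le2^{O(n)}$.

Hence there is an integer $k$ such that
$$s_n<k\,s_{n-W}\tag{3}$$
for infinitely many $n$. By (2), inequality (3) holds on an infinite arithmetic progression $\mathcal P$ of integers greater than $W$. Let $q$ be its difference.

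Put $M=(k+1)\beta$. For $w=(x,y)\in U$, let $Z(w)$ be the finite set of words $z$ such that $(x,z),(z,y)\in U$ and
$$\|f_{(x,z)}-f_w\|\le M,\qquad\|f_{(z,y)}-f_w\|\le M.$$
Let $V(n)$ be the minimum of $|Z(w)|$ over all pairs $w$ of level $n$.

*Step 2: words near the middle of a shortest chain belong to $Z(w)$.* Let $w=(x,y)$ have level $n\in\mathcal P$, and let $z_0,\dots,z_L$ be a shortest $T$-chain spanning it. Thus $s_{n-1}<L\le s_n$. We claim that
$$z\in Z(w)\quad\text{whenever}\quad L/4\le i\le j\le3L/4\ \text{ and }\ f(z_i,z),\,f(z,z_j)\le n-W.\tag{4}$$

The level of the pair spanned by a subchain is a nondecreasing function of its length. Since $L/4>s_{n-1-2c}$, subchains of length at least $L/4$ have level at least $n-2c$. Links of level at most $n-W$ are therefore at least $B(c)$ levels below them.

By (3), we can shrink $[0,L]$ to $[0,j]$ by removing at most $k$ pieces, each of length at most $s_{n-W}$. Lemma 4.3, with $h=c$, gives $\|f_{(x,z_j)}-f_w\|\le k\beta$.

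By (1), we also have
$$f(x,z)\le\max\{f(x,z_i),n-W\}+c\le f(x,z_j)+c.$$
Lemma 4.3, applied to $(x,z,z_j)$, gives $\|f_{(x,z)}-f_{(x,z_j)}\|\le\beta$. Hence $\|f_{(x,z)}-f_w\|\le M$. The argument for $(z,y)$ is symmetric, and (4) follows.

Since $L\ge2$, there is an integer $i\in[L/4,3L/4]$. Taking $j=i$ and $z=z_i$ shows that $V(n)\ge1$ for $n\in\mathcal P$.

*Step 3: a large ratio makes $Z(w)$ large.* Keep this notation. Let $m\in\mathcal P$ satisfy $m+M\le n-W$, and put $\sigma=s_{m+M}$. Consider the pairs
$$w_i=(z_i,z_{i+s_m}),\qquad i=\lceil L/4\rceil+2\sigma\ell,\qquad 0\le\ell<\lfloor L/(4\sigma)\rfloor.$$
They have level $m$, and both of their indices lie in $[L/4,3L/4]$.

If $z\in Z(w_i)$, then $(z_i,z)$ and $(z,z_{i+s_m})$ have level at most $m+M$. So $Z(w_i)\subseteq Z(w)$ by (4). These subsets are disjoint. Indeed, a word in $Z(w_i)\cap Z(w_{i'})$ with $i<i'$ would give a $T$-chain from $z_i$ to $z_{i'+s_m}$ of length at most $2\sigma<i'+s_m-i$. Therefore
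$$|Z(w)|\ \ge\ \Big\lfloor\frac{s_{n-1}}{4s_{m+M}}\Big\rfloor\,V(m).\tag{5}$$

*Step 4: pumping enlarges $Z(w)$ by a bounded factor.* The relation $z\in Z(x,y)$ is regular: run three copies of $C$ and store two bounded differences. Take a deterministic automaton for it. For $v\in(\Sigma^2)^*$, let $\mathbf N(v)$ be the matrix that counts, for each pair of states, the middle tracks leading from the first state to the second when the outer tracks spell $v$.

The map $\mathbf N$ is a morphism, and $|Z(w)|$ is a fixed sum of entries of $\mathbf N(w)$. Replacing positive entries by $1$ gives a morphism into a finite monoid of Boolean matrices. Call its value on $v$ the *support* of $v$.

There is a constant $E$ such that every $w\in U$ of level at least $E$ factors as $uvu'$, where $v$ has idempotent support and the accepting run of $C$ reads $v$ along a cycle of weight $e\in[1,E]$. To see this, cut the run after each of its first $E'$ positive increments. Colour each pair of cuts by the two states and the support of the factor between them. For a large enough constant $E'$, Ramsey's theorem gives a monochromatic triangle. Its first two cuts delimit a suitable $v$, and $E=dE'$ will do.

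Only finitely many triples (support, state, weight) arise in this way. For each, fix one word $\bar v$ realizing it. Fix a multiple $\Theta$ of $q$ with $\Theta>M+W+q$, and let the integer $\Lambda$ bound all entries of the finitely many matrices $\mathbf N(\bar v^{\Theta+1})$.

Now let $m\in\mathcal P$ with $m\ge E$. Choose $w$ of level $m$ with $|Z(w)|=V(m)$, and factor it as above. The pair $w'=u\bar v^{\Theta+1}u'$ has level $n=m+e\Theta\in\mathcal P$. By idempotence, $\bar v^{\Theta+1}$ and $v$ have the same support. Hence $\mathbf N(\bar v^{\Theta+1})\le\Lambda\mathbf N(v)$ entrywise, and $|Z(w')|\le\Lambda V(m)$.

Since $m+M\le n-W$, inequality (5) applies to $w'$. Dividing by $V(m)\ge1$, we obtain
$$s_{m+M+q}\le s_{n-1}<4(\Lambda+1)\,s_{m+M}.$$
This holds for all large $m$ in a progression of difference $q$. So all ratios $s_{j+1}/s_j$ are bounded. ∎

## 6. Safety and Preciseness

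### 6.1 Transitive Closure of a Transducer

If a ladder is tame or exact, then $U$ is transitive. By Proposition 3.4, checking transitivity and passing a test $\mathrm{Sync}(K,M)$ then proves $U=T^*$. We begin with tame ladders, exact or not.

**Theorem 6.1.** *From a ladder and integers $c,k$, one can compute $K$ and $M$ such that the ladder passes $\mathrm{Sync}(K,M)$ if it is $c$-tame and $k$-divisible. Hence a tame ladder passes some test if and only if it is $k$-divisible for some $k$.*

*Proof.* Put
$$E=k^G+1,\qquad t=c\lceil\log_2(2E)\rceil+1,\qquad K=k^t,\qquad M=2K\mu(c\lceil\log_2K\rceil).$$
Let $w$ have level $n\ge1$. If $n<t$, then $w$ is spanned by a $U_0$-chain of length at most $K$, and we are done.

Otherwise, take a shortest $U_{n-t}$-chain spanning $w$. Its length $L$ is at most $K$. Tameness gives $U_{n-t}^{2E}\subseteq U_{n-1}$, so $L>2E$. Cut the chain into blocks of lengths between $E$ and $2E$. Each block spans a pair $v\in U_{n-1}$, and $\|f_v-f_w\|\le M/2$ by Proposition 4.6. Thus $v\prec_Mw$.

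The converse is part of Proposition 3.4. ∎

Since $c$ is computable, the case $k=2$ gives a terminating and sound algorithm that accepts every tame instance of the Legay–Wolper theorem. The main result follows by combining this with Section 5.

**Theorem 6.2.** *Let $T$ be a reflexive transducer, and let a ladder satisfy $U_n=T^{s_n}$ for some $1\le s_0<s_1<\cdots$. On infinite words, assume in addition that $s_{n+1}/s_n$ is bounded. Then the ladder passes $\mathrm{Sync}(K,M)$ for some $K$ and $M$.*

*Proof.* If $T^*=T^m$ for some $m\ge1$, then $\mathrm{Sync}(m,0)$ succeeds, because $T\subseteq U_0$. Otherwise Theorem 5.1 leaves two cases.

Suppose that $s_{n+1}-s_n\le a$ for all $n$. Then $U_{n+1}\subseteq T^aU_n\subseteq U_{n+a}$. The relation
$$R_a=\{((z,y),(x,y)):(x,z)\in T^a\}$$
on pairs is reflexive and satisfies $R_a(U_n)=T^aU_n$. By Lemma 4.1, every $w\in U\setminus U_0$ is spanned by $a$ links of $T$ followed by one link $v\prec_Mw$. Thus $\mathrm{Sync}(a+1,M)$ succeeds.

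Suppose instead that $s_{n+c}\ge2s_n$ for all $n$. Then the ladder is $c$-tame. We have $s_{n+1}\le ks_n$ for some $k$, by Theorem 5.2 on finite words and by hypothesis on infinite words. So the ladder is $k$-divisible, and Theorem 6.1 applies. ∎

Neither of the following procedures needs to know the sampling points.

**Corollary 6.3.** *The following hold on finite words.*

*(a) There is an algorithm that, given $T$ and a strictly increasing ladder, always halts. It returns either a proof that $U=T^*$, or an index $n$ such that $U_n$ is not a power of $T$.*

*(b) There is a procedure that computes $T^*$ for every reflexive $T$ admitting an exact ladder, and that never returns a wrong answer.*

*Proof.* (a) Run two searches in parallel. The first, if $U$ is transitive, tries all tests $\mathrm{Sync}(K,M)$.

The second considers each $n$ in turn. It finds a pair $w\in U_{n+1}\setminus U_n$, say of length $\ell$, and decides whether $w\in T^*$ by finite exploration. If not, $U_{n+1}$ is not a power of $T$. If so, $U_n=T^m$ is possible only for $m<|\Sigma|^\ell$, and these values can be tested.

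If the second search never finds a failure, the ladder is exact. The first search then halts by Theorem 6.2.

(b) Enumerate ladders and integers $s_0\ge1$, $K$, $M$. Stop when the ladder is increasing, $U_0=T^{s_0}$, $U$ is transitive, and $\mathrm{Sync}(K,M)$ succeeds. ∎

### 6.2 Deciding Exactness

When the sampling strategy is prescribed, the test becomes a decision procedure.

**Theorem 6.4.** *Fix integers $a\ge1$ and $b\ge2$. Given a reflexive $T$ and a ladder with $U_0=T^{s_0}$, each of the following problems is PSPACE-complete, on finite and on infinite words:*

1. *Is $U_n=T^{s_0+an}$ for all $n$?*
2. *Is $U_n=T^{s_0b^n}$ for all $n$?*

*Positive instances pass $\mathrm{Sync}(a+1,M)$ and $\mathrm{Sync}(b,M)$ respectively, with $M$ polynomial in the input size.*

*Proof.* A ladder that is not increasing is rejected at once. The first problem asks whether $U_{n+1}=R_a(U_n)$ for all $n$. Proposition 4.2 gives membership in PSPACE, and Lemma 4.1 gives the bound on $M$.

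The second problem asks whether $U_{n+1}=U_n^b$ for all $n$. Suppose that this holds. The ladder is then $1$-tame and $b$-divisible, so $G$ depends only on $b$. Put
$$t=G+3,\qquad M=2b^t\mu(\lceil t\log_2b\rceil).$$
Thus $M$ is polynomial in $N$ and $d$. We show that $\mathrm{Sync}(b,M)$ succeeds.

Let $w$ have level $n\ge1$. If $n<t$, any $U_{n-1}$-chain of length $b$ spanning $w$ will do, since its profiles are bounded by $t\le M$. Otherwise a shortest $U_{n-t}$-chain spanning $w$ has length $L\in(b^{t-1},b^t]$. Cut it into $b$ blocks of length $\lfloor L/b\rfloor$ or $\lceil L/b\rceil$. These lengths lie between $b^{t-2}>b^G$ and $b^{t-1}$. So each block spans a pair $v\in U_{n-1}$, and $v\prec_Mw$ by Proposition 4.6.

The equalities $U_{n+1}=U_n^b$ therefore hold if and only if

- $U$ is transitive;
- no $U$-chain of length $b$ spans a pair whose level exceeds that of every link by at least $2$;
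- $\mathrm{Sync}(b,M)$ succeeds.

Indeed, the first two conditions together say that $U_n^b\subseteq U_{n+1}$ for all $n$, and the third implies the reverse inclusions. All three can be checked in polynomial space, using Lemma 3.2(a) with $b+1$ copies of $C$ for the second.

For hardness, take a nondeterministic automaton $\mathcal A$ over $\Gamma$. Deciding whether it accepts all nonempty words is PSPACE-hard [MS72]. Let $\Sigma$ consist of $\Gamma$, a primed copy $\Gamma'$, and the transitions of $\mathcal A$. Let $T$ consist of the identity and the pairs $(x,\pi)$ and $(\pi,x')$, for each accepting run $\pi$ on a word $x\in\Gamma^+$. Put
$$U_0=T,\qquad U_n=T\cup\{(x,x'):x\in\Gamma^+\}\quad(n\ge1).$$
This is a ladder of polynomial size. Its front accepts $U_1$ and has increment $1$ just on a first letter in $\Gamma\times\Gamma'$, and its back rejects. Since $T^2=T^*$, both problems have a positive answer exactly when $\mathcal A$ accepts all nonempty words. For infinite words, append $\#^\omega$ to the words in the nonidentity pairs. ∎

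### 6.3 Limit of a Sequence of Reachable Sets

Proposition 4.2 also applies to an increasing ladder of sets of states, with $R=T^a$ for fixed $a$. It decides in polynomial space whether the ladder follows the linear sampling $U_{n+1}=T^a(U_n)$. It also decides the preciseness condition $U_{n+1}\subseteq T(U_n)$ of [LW08, Section 9.2], provided that $T(U_n)\subseteq U_{n+c}$ for some $c$ and all $n$.

### 6.4 Unrestricted Sequences

Tameness cannot be dropped from Theorem 6.1, even if one allows a different test.

**Theorem 6.5.** *Consider reflexive finite-word transducers $T$ with increasing ladders such that $U_0=T$ and $U$ is transitive. No algorithm that halts on all such inputs accepts every $2$-divisible ladder and rejects every ladder with $U\ne T^*$. In particular, both the Legay–Wolper condition and preciseness are undecidable for ladders.*

*Proof.* Given an automaton with integer weights on its transitions, it is undecidable whether every word has an accepting run of weight below a given threshold [Kro94, ABK22]. Treat the empty word separately and shift the weight of the first transition of each run. It is then undecidable whether every nonempty word has an accepting run of negative weight. Let $\mathcal A$ be such an automaton over $\Gamma$, with weights in $[-D,D]$, where $D\ge1$.

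Take $\Sigma=\Gamma\times\{0,1\}\times\{-D,\dots,D\}$. A word is divided into *blocks*, which start at the first position and wherever the middle component is $1$. The third components are its *entries*. A block is *free* if all its entries are zero. A word is an *exit* if it has no free block, or if some nonfree block has no positive entry.

The relation $T$ contains the identity and relates each exit to every word of the same length. From a word that is not an exit, it also allows a *move*, which does both of the following:

- In every nonfree block, subtract $1$ from one positive entry. Also add $1$ to one negative entry, if there is one.
- In one block that was free, write as entries the weights of an accepting run of $\mathcal A$ on the $\Gamma$-word of that block.

This relation is regular. Let $\rho(x)$ be the sum of $D+1+e$ over the entries $e$ of $x$, and put
$$U_n=T\cup\{(x,y):|x|=|y|,\ \rho(x)\le n\}.$$
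This is a ladder. Its back is a deterministic automaton for $T$. Its front is the same automaton with all states accepting and with the increments defining $\rho$, and $\mathrm{out}(p,j)=p$. We have $U_0=T$, and $U$ contains all pairs of equal length.

Suppose that every nonempty word has a negative accepting run. Then every word $x$ that is not an exit has a move to some $x'$ with $\rho(x')<\rho(x)$. Hence $U_{n+1}\subseteq TU_n\subseteq U_n^2$, and the ladder is $2$-divisible.

Suppose instead that some $w\in\Gamma^+$ has no negative accepting run. Put $p=D|w|$, and let $x$ consist of $p+1$ free blocks spelling $w$. Moves starting from $x$ keep the sum of the entries in each block nonnegative. So every nonfree block has a positive entry.

The positive entries of a block sum to at most $p$ when they are written. This sum drops by one at each later move, until the block is free. Thus only blocks written during the last $p$ moves can be nonfree, and some block is always free.

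No exit is therefore reachable from $x$. Since exits of length $|x|$ exist, $U\ne T^*$. ∎

The lower bounds in Theorems 6.4 and 6.5 concern ladders given as input. We do not claim that the increment detection of [LW08] produces these particular ladders.

## 7. A Brief Comparison with Other Works

The extrapolation method, the induction on the number of increments, and the idea of bounding counter differences are due to Boigelot, Legay and Wolper [BLW03, BLW04, LW08]. They prove soundness and report synchronization as an experimental observation. The present paper supplies the converse for a one-sided form of their test. We know of no earlier completeness or decidability theorem for the doubling criterion, and of no earlier restriction on the growth of exact sampling sequences.

In [BJNT00, JN00, Tou01], closures are obtained by acceleration or widening, with termination guarantees for particular classes of relations, such as those of bounded local depth. A guessed fixpoint can also be validated by uniqueness when the relation satisfies a well-foundedness condition, an idea going back to Fribourg and Olsén [FO97]. Theorem 6.2 imposes no such condition on $T$. Its hypothesis is that the guessed sequence consists of powers of $T$.

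In [VSVA04], Vardhan et al. make the fixpoint unique by adding witnesses to the states, which may destroy regularity. Lin and Rümmer [LR20] develop a general framework of regular proofs, including regular ranking relations. They point out that one cannot in general verify that a learned solution is the least one. Since $\prec_M$ is regular and well founded, Theorem 6.2 can be read as an existence theorem for regular proofs of this kind. Esparza and Krasotin [EK25] study verification when a transducer for the reachability relation is supplied. Corollary 6.3 provides such a transducer whenever an exact ladder exists.

Finally, Section 4.1 is close to the known decidability of equality between a min-plus and a max-plus automaton (see Lombardy and Mairesse [LM06]), and we claim no novelty for its method. That argument concerns a single counter difference. Composition involves two differences constrained only through their maximum, which is why Section 4.2 works with shortest chains.

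## 8. Conclusion and Future Work

On finite words, every extrapolated sequence that is a subsequence of the powers of a reflexive transducer has a finite-state proof of preciseness. On infinite words we have proved this for bounded sampling ratios, which include the linear and exponential strategies. For those two strategies, with a fixed step or base, exactness is PSPACE-complete.

Several questions remain. The proof of Theorem 5.2 counts words of a fixed length, and we do not know whether its conclusion holds on infinite words. We do not know whether exactness is decidable when no sampling sequence is prescribed. Lastly, our polynomial synchronization bound is much larger than the value $2d$ used in the experiments of [LW08], and the best possible bound is unknown.
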